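# How Likely it is to Know How: An Asymptotic Count of Theories and a Zero-One Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the theories of models of the logic of 'knowing how' over linear plans, under its standard semantics. With $m$ proposition symbols, and hence $n=2^m$ valuations, there are $(1+o(1))\,2^{\binom{2n}{n-1}-n2^{n-1}}$ such theories. In almost all of them, the agent knows how to achieve every goal with at least two more valuations than the precondition, and no goal with at most as many, other than the precondition itself. This yields a zero-one law for the uniform distribution on theories. Deciding the limit of a formula is $\mathsf{PP}$-complete for each fixed positive modal depth, and $\mathsf P^{\mathsf{PP}}$-complete for unbounded depth when subformulas may be shared. The core of the proof is an asymptotic formula for the number of partial orders that extend inclusion on a finite power set.

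**Keywords:** Knowing How · Zero-One Laws · Asymptotic Enumeration · Complexity.

## 1 Introduction

In Wang's logic of 'knowing how' [20,21], here called $\mathsf L_{\mathsf{Kh}}$, the formula $\mathsf{Kh}(\psi,\chi)$ says that a single sequence of actions is guaranteed to take the agent from any $\psi$-state to a $\chi$-state. Much is known about this logic. It has a complete axiomatization [20] and a notion of bisimulation [6], and its model-checking problem is $\mathsf{PSpace}$-complete [5]. Areces, Cassano, Castro, Fervari and Saravia [2] placed satisfiability in $\Sigma_2^P$, and the problem was later shown to be $\mathsf{NP}$-complete [1].

The analysis in [2] determines which lists of abilities and inabilities are compatible, and realizes each compatible list in a model whose states are valuations. The conditions it finds make no mention of plans. They concern only inclusion, emptiness and composition. Hence the possible answers to 'what does the agent know how to do?' form a finite combinatorial family for each finite vocabulary. We ask: *how large is this family, and what does a typical member look like?*

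The compatibility conditions never refer to the size of a set. We show that size nevertheless governs almost every theory. Write $\#\psi$ for the number of valuations satisfying a propositional formula $\psi$. In all but a doubly exponentially small fraction of the theories over $m$ symbols, the following hold for all $\psi$ and $\chi$ at once:

- $\mathsf{Kh}(\psi,\chi)$ is true if $\#\chi\ge\#\psi+2$;
- $\mathsf{Kh}(\psi,\chi)$ is false if $\#\chi\le\#\psi$, unless $\psi$ and $\chi$ are equivalent.

The cases with $\#\chi=\#\psi+1$ in which $\psi$ does not entail $\chi$ can be chosen freely. In particular, a typical agent can never guarantee a reduction of its uncertainty. We deduce an asymptotic formula for the number of theories, a zero-one law, and the complexity of computing limits. By Toda's theorem [18], this last problem lies outside the polynomial hierarchy unless the hierarchy collapses.

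Zero-one laws in modal logic usually concern random structures [9,19], while [12] takes random formulas up to equivalence. Our sample space consists of models up to logical equivalence, and counting it amounts to counting preorders that extend inclusion on the subsets of an $n$-set. The two closest classical results each drop one of these requirements. Without inclusion, Kleitman and Rothschild [11] showed that almost all partial orders have three layers, whereas ours have $n+1$. Without transitivity, we are counting monotone Boolean functions of $2n$ variables. This is Dedekind's problem, solved asymptotically by Korshunov [13] and Sapozhenko [16] (see also [10]). The resulting upper bound is too large by a factor of at least $2^{\binom{2n}{n}/(n+1)}$. Linear extensions of inclusion are counted in, e.g., [3], but we know of no earlier asymptotic formula for partial extensions.

Our proof uses Sapozhenko's container method [15,16], in the form presented by Galvin [8]. That method moves from smaller layers of a Boolean lattice to larger ones. Here we must also move from the largest layer to a smaller one, which we do by proving an expansion inequality for antisymmetric relations. A separate argument, based on transitivity, removes the local exceptions that a typical monotone function has.

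In Sec. 2 we recall the logic and describe its theories as preorders. In Sec. 3 we count these preorders, one step at a time. Sec. 4 contains the zero-one law and its complexity, and Sec. 5 some open questions.

## 2 Knowing How Logic

We fix proposition symbols $\mathsf{Prop}=\{p_1,p_2,\dots\}$ and a countably infinite set $\mathsf{Act}$ of actions. A *plan* is a finite sequence of actions.

**Definition 1.** The formulas of $\mathsf L_{\mathsf{Kh}}$ are given by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf{Kh}(\varphi,\varphi)\qquad(p\in\mathsf{Prop}).$$
The *modal depth* of a formula is its nesting depth of $\mathsf{Kh}$. A *leaf* is a subformula $\mathsf{Kh}(\psi,\chi)$ with $\psi$ and $\chi$ propositional.

**Definition 2.** A *model* $\mathfrak M=\langle\mathrm S,\mathrm R,\mathrm V\rangle$ has a non-empty set $\mathrm S$ of states, a binary relation $\mathrm R_a$ on $\mathrm S$ for each action $a$, and a map $\mathrm V:\mathsf{Prop}\to2^{\mathrm S}$. A plan $a_1\dots a_k$ *leads* from $A\subseteq\mathrm S$ to $B\subseteq \mathrm S$ iff:

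1. for all $0\le i<k$, every state reached from $A$ by $a_1\dots a_i$ has an $a_{i+1}$-successor (*strong executability*); and
2. every state reached from $A$ by $a_1\dots a_k$ is in $B$.

Truth sets $[\![\varphi]\!]$ are defined as usual for symbols and Boolean connectives. We set $[\![\mathsf{Kh}(\psi,\chi)]\!]=\mathrm S$ if some plan leads from $[\![\psi]\!]$ to $[\![\chi]\!]$, and $[\![\mathsf{Kh}(\psi,\chi)]\!]=\emptyset$ otherwise.

**Definition 3.** The *$m$-theory* of $\mathfrak M$ is the set of formulas over $p_1,\dots,p_m$ that are true at all its states. We write $\mu_m(\varphi)$ for the proportion of $m$-theories that contain $\varphi$.

**Definition 4.** An *ability relation* on a finite set $X$ is a transitive relation $\preceq$ on $2^X$ such that $A\subseteq B$ implies $A\preceq B$, and $A\preceq\emptyset$ implies $A=\emptyset$.

The next fact is implicit in [20,2]. The model in its proof is that of [2, Prop. 11].

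**Proposition 1.** *The $m$-theories are in bijection with the pairs $(X,\preceq)$, where $\emptyset\ne X\subseteq\{0,1\}^m$ and $\preceq$ is an ability relation on $X$.*

*Proof.* Given $\mathfrak M$, let $v$ send each state to its valuation of $p_1,\dots,p_m$, and let $X=v(\mathrm S)$. Put $A\preceq B$ iff some plan leads from $v^{-1}(A)$ to $v^{-1}(B)$. The empty plan shows that $\preceq$ contains inclusion, and concatenation shows that it is transitive. A strongly executable plan has an outcome, so $A\preceq\emptyset$ forces $A=\emptyset$.

By induction, each truth set is the preimage of a subset of $X$ computed from $(X,\preceq)$ alone. Thus the pair determines the theory. Conversely, let $\delta_A$ be a propositional formula defining $A$. Then $x\in X$ iff $\neg\delta_{\{x\}}$ is not in the theory, and $A\preceq B$ iff $\mathsf{Kh}(\delta_A,\delta_B)$ is in it.

To realize a given pair, take $X$ as the set of states. For each $A\preceq B$ take an action with relation $A\times B$, and leave all other actions empty. A sequence of actions $A_1\times B_1,\dots,A_k\times B_k$ leads from $A\neq\emptyset$ to $B$ iff $A\subseteq A_1$, $B_i\subseteq A_{i+1}$ for $i<k$, and $B_k\subseteq B$. By transitivity, the induced relation is $\preceq$. ∎

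We now single out the relations that turn out to be typical.

**Definition 5.** The *level* of a pair $(A,B)$ of subsets of $[n]=\{1,\dots,n\}$ is $|B|-|A|$. A pair is *free* iff it has level $1$ and $A\not\subseteq B$. Each set $\Gamma$ of free pairs defines a *graded* relation:
$$A\preceq B\quad\text{iff}\quad A\subseteq B,\ \text{ or }\ |B|\ge|A|+2,\ \text{ or }\ (A,B)\in\Gamma .$$

Graded relations are ability relations, since two strict steps increase size by at least two. By Vandermonde's identity, the number of free pairs is
$$e(n)=\binom{2n}{n-1}-n2^{n-1}.$$

**Example 1.** For $n=3$ the free pairs are $(\{1\},\{2,3\})$, $(\{2\},\{1,3\})$ and $(\{3\},\{1,2\})$, giving eight graded relations. No ability relation with $\{1\}\preceq\{2\}$ is graded.

## 3 An Asymptotic Count of Ability Relations

In this section we show that almost all ability relations on $[n]$ are graded. Throughout, $n$ is sufficiently large, $\log$ has base $2$, and implied constants are absolute.

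**Definition 6.** An *order* is a partial order $\le$ on $2^{[n]}$ that contains inclusion. A *surplus* is a pair of level at most $0$ with $A<B$. A *gap* is a pair of level at least $2$ with $A\not\le B$. The *defect set* $\Delta$ of the order consists of its surpluses and gaps. We write $\Delta_0$ and $\Delta_2$ for the defects of level $0$ and $2$.

The orders without defects are exactly the graded relations. We split the count into three tasks: (a) bounding the number of defect sets, see Prop. 4; (b) bounding the number of orders with a given defect set, see Prop. 5; and (c) passing from orders to ability relations, see Prop. 6.

For (a), we view defects as subsets of the disjoint union $[n]\sqcup[n]$. Let $L_p$ be the family of its $p$-element subsets. The *shadow* $\partial D$ of $D\subseteq L_p$ consists of the members of $L_{p-1}$ contained in some member of $D$. An *$r$-complex* is a sequence $(D_p)_{r\le p\le2n}$ with $D_p\subseteq L_p$ and $\partial D_{p+1}\subseteq D_p$.

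Encode a surplus $(A,B)$ by $A\sqcup B^c$, and a gap $(A,B)$ by $A^c\sqcup B$. Shrinking $A$ or enlarging $B$ preserves $A<B$, and the opposite changes preserve $A\not\le B$. Hence the surpluses form an $n$-complex with first member $\Delta_0$, and the gaps form an $(n+2)$-complex with first member $\Delta_2$.

Under the first encoding, $L_n$ is the set of all pairs of level $0$. For $S\subseteq L_n$, put $S^*=\{(B,A)\mid(A,B)\in S\}$. Antisymmetry gives $\Delta_0\cap\Delta_0^*=\emptyset$.

Although $L_{n-1}$ is smaller than $L_n$, nearly antisymmetric families expand into it. We prove this with an eigenvalue argument in the style of Tanner [17]. Below, *edges* are inclusions between consecutive layers.

**Proposition 2.** *Let $S\subseteq L_n$ satisfy $|S\cap S^*|\le|S|/1000$. Let $G\subseteq L_{n-1}$, and let $b$ be the number of edges from $S$ to $L_{n-1}\setminus G$. Then*
$$|S|\le\Big(1-\frac1{20n}\Big)|G|+\frac{2b}{n}.$$

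*Proof.* Assume $S\ne\emptyset$. Give $L_n$ the uniform distribution, let $f$ be the indicator of $S$, and let $\alpha=\mathbb Ef$. From $|S\cup S^*|\le|L_n|$ we get $\alpha\le0.5003$. Let $\ell$ be the orthogonal projection of $f$ onto the affine functions of the $2n$ coordinates, and put $\rho=\mathbb E(f-\ell)^2$.

For $y\in L_{n-1}$, let $d(y)$ be its number of neighbours in $S$. Then $\sum_yd(y)^2=f^{\mathsf T}(nI+J)f$, where $J$ is the adjacency matrix of the Johnson graph on $L_n$. The eigenvalues of $nI+J$ are $(n-j)(n-j+1)$ for $0\le j\le n$. The eigenspace for $j=0$ consists of the constants, and those for $j\le1$ span the affine functions [4, Sec. 9.1]. Therefore
$$\sum_yd(y)^2\le|S|\,(n^2+n-\lambda n),\qquad\text{where }\lambda=2(1-\alpha)+2\Big(1-\frac1n\Big)\frac\rho\alpha .$$

We claim that $\lambda\ge1.05$. This is clear if $\alpha\le0.45$, so suppose $\alpha>0.45$. The function $h(A,B)=f(A,B)-f(B,A)$ then equals $\pm1$ with probability at least $2\cdot0.45\cdot0.999>0.899$.

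Choose $k$ with probability $\binom nk^2/\binom{2n}n$, and then choose independent uniform $k$-sets $A,B,C$. Each ordered pair of these sets is uniform in $L_n$. So
$$Y=h(A,B)+h(B,C)+h(C,A)$$
is odd with probability at least $0.697$, and $\mathbb EY^2\ge0.697$. Since $\ell(A,B)$ has the form $\ell_1(A)+\ell_2(B)$, the same expression built from $\ell$ vanishes. Thus $Y$ is a signed sum of six values of $f-\ell$, and $\mathbb EY^2\le36\rho$. This gives $\rho\ge0.019$, and the claim follows from $\alpha\le0.5003$.

By Cauchy–Schwarz,
$$(n|S|-b)^2=\Big(\sum_{y\in G}d(y)\Big)^2\le|G|\,|S|\,n^2\Big(1-\frac1{20n}\Big).$$
Dividing by $n^2|S|$ gives the result. ∎

We next count the families in one layer whose shadow has a given size. The family $U$ below will record where defects can lie, and $R$ will record what the layer above has already forced. Steps 1–3 adapt Sapozhenko's argument [15,8], and Step 4 uses Prop. 2 for the largest layer.

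**Proposition 3.** *Let $n\le p\le2n$ and $u\ge n^{30}$, and let $R,U\subseteq L_p$ with $|U|\le u$. Consider the families $D$ with $R\subseteq D\subseteq U$ and $|\partial D|=g$, where for $p=n$ we also require $D\cap D^*=\emptyset$. Their number is at most*
$$2^{(1-n^{-2})g-|R|+u/n^{16}}.$$

*Proof.* We work in the bipartite graph between $L_p$ and $L_{p-1}$, and write $N$ for neighbourhoods. The degrees on the two sides are $p$ and $q=2n-p+1$. There are $O(n^3u)$ vertices within distance $3$ of $U$. Hence the number of sets of at most $s$ such vertices is at most
$$n^{20s}(1+n^{-20})^{O(n^3u)}=n^{20s}\,2^{O(u/n^{17})}.\tag{1}$$

Given $D$, let $G=\partial D$ and $H=\{x\in L_p\mid N(x)\subseteq G\}$, so that $D\subseteq H$. We fix $a=|H|$, which costs a factor of at most $4^n\le2^{u/n^{17}}$. Put
$$t=\begin{cases}g-a&\text{if }p>n,\\ g+g/n-a&\text{if }p=n,\end{cases}\qquad\qquad\sigma=t+g/q .$$
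The number of edges from $G$ to $L_p\setminus H$ is $\beta=qg-pa$, and in both cases
$$0\le\beta\le\min(p,q)\,t.$$
If $p>n$, then $(p-q)q\ge n$, and so $t\ge g(p-q)/p\ge g/(2q)$.

*Step 1: approximating $G$.* Call $y\in G$ *heavy* if it has at least $q/2$ neighbours in $H$. At most $2\beta/q\le2t$ members of $G$ are not heavy. If $y$ is heavy, then $N(N(y)\cap H)$ is a subset of $G$ of size at least $(p-1)q/2\ge qn/4$, because two distinct neighbours of $y$ have no other common neighbour.

Form $T\subseteq G$ by taking each member independently with probability $8\ln n/(qn)$. Let $T_1=N(T)\setminus H$, and let $T_2$ be the set of heavy vertices outside $N(N(T)\cap H)$. The expected sizes of $T$, $T_1$ and $T_2$ are at most $8g\ln n/(qn)$, $8t\ln n/n$ and $g/n^2$. Fix an outcome of total size $O(\sigma\log n/n)$. Then
$$G'=N(N(T)\setminus T_1)\cup T_2$$
is a subset of $G$ containing every heavy vertex. So $|G\setminus G'|\le2t$.

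*Step 2: building a container.* While some $x\in H$ has more than $\sqrt n$ neighbours outside $G'$, add $N(x)$ to $G'$. The vertices $x$ used form a set $T_3$ of size at most $2t/\sqrt n$.

Now let $S$ be the set of members of $L_p$ with at most $\sqrt n$ neighbours outside $G'$. Then $H\subseteq S$, and
$$|S\setminus H|\le\frac{\beta}{p-\sqrt n}\le\Big(1+\frac2{\sqrt n}\Big)t.\tag{2}$$
While some $y\in L_{p-1}\setminus G$ has more than $\sqrt n$ neighbours in $S$, delete $N(y)$ from $S$. No member of $H$ is deleted, so the vertices $y$ used form a set $T_4$ of size at most $2t/\sqrt n$.

The final $S$ is the *container* of $D$. It contains $H$ and satisfies (2), and each of its members has at most $\sqrt n$ neighbours outside $G$. Moreover,
$$F=\{y\in L_{p-1}\mid |N(y)\cap S|>\sqrt n\}\subseteq G.$$
The container is determined by $T,T_1,\dots,T_4$, which all lie within distance $3$ of $U$. By (1), the number of containers is at most $2^{O(\sigma n^{-1/3})+O(u/n^{17})}$.

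*Step 3: counting within a container.* Fix $S$, and put $\gamma=1/\log^2n$. We claim that at most
$$2^{a+(1-\gamma)t-|R|+O(u/n^{17})}$$
families have container $S$. If $|S|\le a+(1-\gamma)t$, this follows from $R\subseteq D\subseteq S$.

Otherwise, more than $(p-\sqrt n)(1-\gamma)t$ edges join $G$ to $S\setminus H$. Since $\beta\le qt$, this forces $q>n/2$. Since $\beta\le pt$, at most $(\gamma p+\sqrt n)t$ edges join $G$ to $L_p\setminus S$. Each member of $G\setminus F$ lies on at least $q-\sqrt n$ of them, so $|G\setminus F|\le5\gamma t$.

The set $F$ is determined by $S$. By (1), there are thus at most $2^{100t/\log n+O(u/n^{17})}$ choices for $G$. Each determines $H$, and leaves at most $2^{a-|R|}$ choices for $D$. This proves the claim.

*Step 4: adding up.* We bound the logarithm of the total count, omitting the common term $-|R|+O(u/n^{17})$. It suffices to obtain $g-g/n^2$. Steps 2 and 3 give the bound $a+t-\gamma t+O(\sigma n^{-1/3})$. We distinguish three cases.

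($p>n$) Here $\sigma\le3t$ and $t\ge g/(2n)$. The bound is at most $g-\gamma t/2\le g-g/n^2$.

($p=n$ and $t\ge g\log^3n/n$) Here $\sigma\le2t$. The bound is at most $g+g/n-\gamma t/2\le g-g/n$.

($p=n$ and $t<g\log^3n/n$) Here the choice of container contributes $o(g/n)$, and we count within $S$ directly. By (2) and $|S|\ge a$, we have $g/2\le|S|\le g+2g/n$.

Suppose first that $|S\cap S^*|>|S|/1000$. Then $S$ contains at least $g/4000$ disjoint sets of the form $\{(A,B),(B,A)\}$. A uniformly random family between $R$ and $S$ includes each of them with probability at least $1/4$, independently. As $D$ includes none, there are at most $2^{|S|-|R|}(3/4)^{g/4000}\le 2^{g-\Omega(g)-|R|}$ choices for $D$.

Otherwise, Prop. 2 applies with $b\le\sqrt n\,|S\setminus H|=o(g)$. It gives $|S|\le g-g/(20n)+o(g/n)$, and there are at most $2^{|S|-|R|}$ choices for $D$. In both situations the required bound follows. ∎

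Applied to successive layers, these bounds telescope.

**Proposition 4.** *Let $r\in\{n,n+2\}$ and $u\ge n^{30}$, and let $U\subseteq L_r$ with $|U|\le u$. Then*
$$\sum 2^{-(1-n^{-2})|\partial D_r|}\le2^{u/n^{14}},$$
*where the sum is over the $r$-complexes with $D_r\subseteq U$ and, if $r=n$, with $D_n\cap D_n^*=\emptyset$. Moreover, at most $(n+1)u$ sets occur in these complexes.*

*Proof.* Put $U_r=U$ and $U_{p+1}=\{x\in L_{p+1}\mid\partial\{x\}\subseteq U_p\}$. Then $D_p\subseteq U_p$ for all $p$. Counting edges gives $(p+1)|U_{p+1}|\le(2n-p)|U_p|$, so $|U_p|\le u$. This proves the last assertion.

Fix the numbers $g_p=|\partial D_p|$, in at most $4^{n(n+1)}$ ways, and put $D_{2n+1}=\emptyset$ and $g_{2n+1}=0$. Choose $D_{2n},\dots,D_r$ in turn, using Prop. 3 with $R=\partial D_{p+1}$. The logarithm of the number of choices is at most
$$\sum_{p=r}^{2n}\Big((1-n^{-2})g_p-g_{p+1}+\frac u{n^{16}}\Big)\le(1-n^{-2})g_r+\frac{(n+1)u}{n^{16}}.$$
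The result follows, as $2n(n+1)+(n+1)u/n^{16}\le u/n^{14}$. ∎

We turn to task (b), for which we need some measures of a defect set.

**Definition 7.** Let $\Delta$ be the defect set of some order. View the pairs in $\Delta_0\cup\Delta_2$ as the edges of a graph on $2^{[n]}$. Fix a maximal matching in this graph, depending only on $\Delta$, and let $Z$ be its set of endpoints. The *weight* of $A\subseteq[n]$ is $w(A)=\binom n{|A|}$. We put
$$W=\sum_{A\in Z}w(A),\qquad g=|\partial\Delta_0|+|\partial\Delta_2|,\qquad\kappa=4\min\big(|\Delta_0|,\ n^2|Z|\big).$$
Finally, $P(\Delta)$ is the number of orders with defect set $\Delta$, divided by $2^{e(n)}$.

By maximality, every pair in $\Delta_0\cup\Delta_2$ has a member in $Z$. The first bound below comes from monotonicity, and the second from transitivity.

**Proposition 5.** *With this notation: (1) $P(\Delta)\le2^{\kappa-g}$; and (2) $P(\Delta)\le(3/4)^{W/(6n)-n|Z|}$.*

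*Proof.* The set $\Delta$ fixes the status of every pair that is not free. Decide the free pairs by independent fair coins. Then $P(\Delta)$ is the probability that the result is an order.

(1) The shadows $\partial\Delta_0$ and $\partial\Delta_2$ encode pairs of level $1$ that must be related and unrelated, respectively. Since some order has defect set $\Delta$, these two sets of pairs are disjoint, and the second consists of free pairs.

A pair in $\partial\Delta_0$ can fail to be free only if it comes from some $(A,B)\in\Delta_0$ with $|A\setminus B|=1$. It is then $(A\cap B,B)$ or $(A,A\cup B)$. There are at most $\min(|\Delta_0|,n^2|Z|)$ such pairs $(A,B)$. So at least $g-\kappa$ coins have prescribed values.

(2) Let $(A,B)$ be in the matching, and let $C$ be such that $(A,C)$ is free. Transitivity imposes the following *constraint*:

- if $(A,B)$ is a surplus, then $B\le C$ implies $A\le C$;
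- if $(A,B)$ is a gap, then $A\le C$ and $C\le B$ do not both hold.

The other pair involved, $(B,C)$ or $(C,B)$, is free or an inclusion. So each constraint fails with probability at least $1/4$.

Consecutive binomial coefficients differ by a factor of at most $n$. Hence $(A,B)$ yields at least $\binom n{|A|+1}-n\ge(w(A)+w(B))/(2n)-n$ constraints. In total there are at least $W/(2n)-n|Z|$.

Each constraint uses at most two coins. Each coin is used by at most two constraints, since one member of its pair must be $C$ and the other determines the matching edge. We can therefore greedily select a third of the constraints so that no two share a coin. These are independent, and the bound follows. ∎

For task (c), fix a linear order $\lhd$ on $2^{[n]}$ that lists smaller sets first. Given an ability relation $\preceq$, we *break ties* by putting $A<B$ iff $A\preceq B$ and either $B\not\preceq A$ or $A\lhd B$. This defines an order.

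**Proposition 6.** *An order with defect set $\Delta$ arises by breaking ties from at most $2^\kappa$ ability relations.*

*Proof.* Call $(A,B)$ a *twin* if $A<B$, $|A|\le|B|$, and every other set compares with $A$ exactly as it does with $B$. Any two $\lhd$-consecutive members of a $\preceq$-equivalence class form a twin. Adding the reverses of these twins to $\le$ and closing under transitivity recovers $\preceq$. So it suffices to show that there are at most $\kappa$ twins.

In a twin, $B$ is the least set strictly above $A$, and dually. Thus each set is the first member of at most one twin, and the second member of at most one. A twin with $|A|=|B|$ belongs to $\Delta_0$. If $|A|=k<l=|B|$, then:

- (†) $(B,C)\in\Delta_0$ for each $l$-set $C\supseteq A$ other than $B$;
- (‡) $(C,A)\in\Delta_0$ for each $k$-set $C\subseteq B$ other than $A$.

As $(\emptyset,[n])$ is not a twin, at least one such $C$ exists. So every twin has a member occurring in $\Delta_0$, and there are at most $4|\Delta_0|$ twins.

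For the other bound, at most $2|Z|$ twins have $|A|=|B|$. Now fix $k<l$, and suppose $\binom nk\le\binom nl$. If there is a twin with these sizes, then $l<n$, so each $k$-set has at least two supersets of size $l$. At most $|Z|$ such twins have $B\in Z$. For each of the others, (†) puts at least half of the $l$-element supersets of $A$ in $Z$. By double counting, at most $2|Z|\binom nk/\binom nl\le2|Z|$ sets $A$ have this property. The case $\binom nk>\binom nl$ is dual, using (‡).

Altogether there are at most $\big(2+3\binom{n+1}2\big)|Z|\le4n^2|Z|$ twins. ∎

We can now put the three tasks together.

**Theorem 1.** *The number of ability relations on $[n]$ is*
$$\big(1+2^{-\Omega(n)}\big)\,2^{\binom{2n}{n-1}-n2^{n-1}},$$
*and all but a fraction $2^{-\Omega(n)}$ of them are graded. The same holds for the partial orders on $2^{[n]}$ that extend inclusion.*

*Proof.* Graded relations are orders, and orders are ability relations, so only the upper bound needs proof. By Prop. 6, it suffices to show that
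$$\sum_{\Delta\ne\emptyset}2^{\kappa}P(\Delta)\le2^{-\Omega(n)}.$$
We split the sum according to $W$.

($W\ge n^{30}$) At most $(n+1)n^{10}$ sets have weight below $n^{10}$. Hence $|Z|\le2W/n^{10}$, and $\kappa=O(W/n^8)$. Write $P(\Delta)=P(\Delta)^{1-n^{-2}}P(\Delta)^{n^{-2}}$, and apply the two parts of Prop. 5 to the two factors. This gives
$$2^\kappa P(\Delta)\le2^{-(1-n^{-2})g}\cdot2^{-W/(15n^3)+O(W/n^8)}.$$

Fix $Z$. Each of $\Delta_0$ and $\Delta_2$ lies in a fixed family of at most $u=2n^2W$ pairs, namely the pairs of its level with a member in $Z$. Apply Prop. 4 to the surpluses and to the gaps. It shows that the sum of $2^{-(1-n^{-2})g}$ over the defect sets with this $Z$ is at most $2^{4W/n^{12}}$.

For each $W$, there are at most $(2^n+1)^{2W/n^{10}}=2^{O(W/n^9)}$ choices of $Z$. So this case contributes at most
$$\sum_{W\ge n^{30}}2^{-W/(20n^3)}\le2^{-n}.$$

($W<n^{30}$) The sets of weight below $n^{30}$ have total weight $O(n^{61})$, and they include all members of $Z$. So $\Delta_0$ and $\Delta_2$ lie in fixed families of size $O(n^{63})$. By the last assertion of Prop. 4, every $\Delta$ in this case lies in one fixed family of at most $n^{65}$ pairs.

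We use Lovász's form of the Kruskal–Katona theorem [14, Problem 13.31]: if $D$ is a family of $p$-sets and $|D|=\binom xp$ with $x\ge p$ real, then $|\partial D|\ge\binom x{p-1}=|D|\,p/(x-p+1)$. When $p\ge n$ and $|D|\le n^{65}$, we have $x\le p+66$, and so $|\partial D|\ge n|D|/67$.

In both complexes, each layer therefore has at most half the size of the preceding one. With $s=|\Delta|$, we get $|\Delta_0|+|\Delta_2|\ge s/2$, and hence $g\ge ns/134$. Also $\kappa\le4s$. By Prop. 5(1), this case contributes at most
$$\sum_{s\ge1}n^{65s}\,2^{8s-ns/134}=2^{-\Omega(n)}.\qquad∎$$

## 4 A Zero-One Law for the Theories of $\mathsf L_{\mathsf{Kh}}$

We return to the logic. Call an $m$-theory *graded* if its pair $(X,\preceq)$ has $X=\{0,1\}^m$ and $\preceq$ graded.

**Corollary 1.** *Let $n=2^m$. There are $(1+2^{-\Omega(n)})\,2^{e(n)}$ $m$-theories, and all but a fraction $2^{-\Omega(n)}$ of them are graded.*

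*Proof.* Prop. 1 and Thm. 1 handle the theories with $X=\{0,1\}^m$. There are fewer than $2^n$ other choices of $X$. Since $e(k)\sim4^k/\sqrt{\pi k}$, each carries $O(2^{e(n)/2})$ ability relations by Thm. 1. Their total is absorbed by the error term. ∎

This suggests a semantics for $\mathsf{Kh}$ that only compares sizes.

**Definition 8.** Let $\varphi$ be a formula over $p_1,\dots,p_k$. The *counting semantics* evaluates $\varphi$ on $\{0,1\}^k$, using the ability relation
$$A\preceq_\# B\quad\text{iff}\quad A=B\ \text{ or }\ |A|<|B|.$$
We say that $\varphi$ is *true by counting* iff its truth set is $\{0,1\}^k$.

**Theorem 2.** *For every formula $\varphi$, the limit of $\mu_m(\varphi)$ is $1$ if $\varphi$ is true by counting, and $0$ otherwise. For formulas over $p_1,\dots,p_{m-1}$, the distance from $\mu_m(\varphi)$ to its limit is at most $2^{-\Omega(2^m)}$, uniformly in $\varphi$.*

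*Proof.* Let $\varphi$ be over $p_1,\dots,p_k$ with $k<m$, and consider a graded $m$-theory. For $A\subseteq\{0,1\}^k$, put $\hat A=A\times\{0,1\}^{m-k}$. These sets have even size, so no pair $(\hat A,\hat B)$ has level $1$. By Def. 5, $\hat A\preceq\hat B$ iff $A\preceq_\#B$.

By induction, a subformula with truth set $A$ in the counting semantics has truth set $\hat A$ under $\preceq$. Hence the theory contains $\varphi$ iff $\varphi$ is true by counting. The result follows from Cor. 1. ∎

**Example 2.** For distinct symbols $p,q,r,t$, the formula $\mathsf{Kh}(p\wedge q,r)$ is not valid, but it has limit $1$. The formulas $\mathsf{Kh}(p,q)$ and $\mathsf{Kh}(\top,p)$ have limit $0$. So does $\mathsf{Kh}(p\wedge q,r\wedge t)\vee\mathsf{Kh}(p,r)$, which is shown to be satisfiable in the last example of [2].

Limits can be computed by removing leaves from the inside out, as in the procedure FLATTEN of [2]. Recall that MAJSAT, the problem of deciding whether a propositional formula holds under more than half of its valuations, is $\mathsf{PP}$-complete.

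**Theorem 3.** *Under polynomial-time many-one reductions, deciding whether $\mu_m(\varphi)$ tends to $1$ is:*

1. *$\mathsf{PP}$-complete for formulas of modal depth at most $d$, for each fixed $d\ge1$;*
2. *$\mathsf P^{\mathsf{PP}}$-complete for formulas of arbitrary depth given as directed acyclic graphs.*

*Proof.* By Thm. 2, we must decide truth by counting. A leaf $\mathsf{Kh}(\psi,\chi)$ holds iff $\psi\leftrightarrow\chi$ is a tautology or $\#\psi<\#\chi$. Both are $\mathsf{PP}$ questions. We replace all leaves by their truth values, repeat until no modality is left, and end with a tautology test. This is a $\mathsf P^{\mathsf{PP}}$ procedure. For depth $d$ it uses $d+1$ rounds of parallel queries. Since $\mathsf{PP}$ is closed under polynomial-time reductions with a constant number of such rounds [7], both upper bounds follow.

For hardness in (1), let $\chi$ be propositional and $q$ a fresh symbol. Then $\mathsf{Kh}(q,\chi)$ is true by counting iff $\chi$ is in MAJSAT.

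For hardness in (2), take a polynomial-time machine with a MAJSAT oracle, and an input. By padding, it makes exactly $k$ queries, with $k$ polynomially bounded, all over one list $\bar x$ of variables not containing $q$. In polynomial time we build Boolean circuits $C_i(y_1,\dots,y_{i-1},\bar x)$ that compute the $i$-th query from the earlier answers and evaluate it at $\bar x$. We also build a circuit $C(y_1,\dots,y_k)$ for the final decision. Define
$$\theta_i=\mathsf{Kh}\big(q,\ C_i(\theta_1,\dots,\theta_{i-1},\bar x)\big).$$
By induction, in the counting semantics $\theta_i$ holds everywhere if the $i$-th answer is positive, and nowhere otherwise. So $C(\theta_1,\dots,\theta_k)$ is true by counting iff the machine accepts. With shared subformulas, it has polynomial size. ∎

## 5 Final Remarks

We determined asymptotically the number of theories of $\mathsf L_{\mathsf{Kh}}$, and described almost all of them. For satisfiability, the logic reduces to reasoning about which sets are empty [1,2]. For typical truth, it reduces to comparing the sizes of sets, and a single occurrence of $\mathsf{Kh}$ already makes the problem $\mathsf{PP}$-hard.

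These results give each theory the same weight. They do not describe randomly generated transition systems, and our estimates apply only when the number of valuations is very large.

We leave two questions open. The first concerns formulas of unbounded depth written without sharing, for which Thm. 3 gives $\mathsf{PP}$-hardness and membership in $\mathsf P^{\mathsf{PP}}$, but no exact bound. The second concerns conditioning on an atypical ability such as $\mathsf{Kh}(\top,p_1)$. No graded theory contains this formula, and we do not know whether the conditional proportions converge.
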